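# Thresholded Sampling for *k*-means with Corrupted Entries: Coresets and Approximation Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for clustering with outliers discard whole points. In high dimension, however, a small rate of corrupted *entries* can spoil nearly every point. We study Euclidean $k$-means when a solution may drop $z$ points and also erase $t$ individual entries. Without assumptions on the data, we find $k$ centers with $(1+\varepsilon)$ times the optimal error, exceeding each budget by a factor of at most $1+\varepsilon$. The algorithm is randomized and takes near-linear time for fixed $k$ and $\varepsilon$. Some excess in $t$ is unavoidable unless P = NP, even for $k=2$. If no entries are missing and $O(k\log(1/\varepsilon))$ centers are allowed, the time is also polynomial in $k$ for fixed $\varepsilon$.

Both algorithms rest on a sampling theorem. A weighted sample of $\widetilde O(k^4/\varepsilon^2)$ points preserves the objective for every set of $k$ centers, up to the same $1+\varepsilon$ factors. Its size is independent of the number of points, the dimension and both budgets.

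## 1 Introduction

A few wrong values can dominate the $k$-means objective. The standard remedy is to let a solution ignore $z$ points [9]. Bhaskara, Vadgama and Xu [6] showed that $k$-means++ adapts to this problem if distances are thresholded before sampling. Their algorithm, T-kmeans++, loses a factor $O(\log k)$ in both the error and the number of outliers.

This remedy presumes that most points are clean. If $1\%$ of the entries of a $1000$-dimensional dataset are corrupted at random, fewer than one point in $20{,}000$ is clean. Statisticians call this *cellwise contamination* [2, 28], and Farcomeni [12] proposed a version of $k$-means that removes individual entries. We show that thresholded sampling leads to approximation schemes and dimension-free coresets for a problem that allows both kinds of outliers.

**Formulating clustering with corrupted entries.** The input $X$ consists of $n$ points in $(\mathbb R\cup\{\bot\})^d$, where $\bot$ marks a missing entry. Given centers $C\subset\mathbb R^d$, each point $x$ has the following *options*.

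- Drop $x$. This option has *profile* $(0,0,1)$.
- Assign $x$ to some $c\in C$, and erase a set $J$ of coordinates that includes all the missing ones. This has profile $\big(\sum_{j\notin J}(x_j-c_j)^2,\ |J|,\ 0\big)$.

A *solution* picks one option per point, and its profile is the sum of their profiles. We call the first coordinate its *error*. We also use weighted multisets, in which the profile of $x$ is multiplied by a weight $w_x\ge1$.

Let $\mathrm{cost}(X,C;t,z)$ be the least error of a solution whose other two coordinates are at most $t$ and $z$, or $\infty$ if there is none. Define
$$\mathrm{OPT}=\min_{1\le|C|\le k}\mathrm{cost}(X,C;t,z).$$
Throughout, $t\le nd$, $z\le n$, and at most $t$ entries are missing. The problem in [6] is the case $t=0$.

**Definition 1.** *An $(\alpha,\beta)$-approximation is a set of centers together with a solution of profile at most $(\alpha\,\mathrm{OPT},\beta t,\beta z)$.*

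**Definition 2.** *A weighted multiset $S$ of points of $X$ is an $\varepsilon$-coreset if, for every set $C$ of at most $k$ centers and all $0\le t'\le2t$ and $0\le z'\le2z$,*
$$\mathrm{cost}(S,C;\,t'+\varepsilon t,\,z'+\varepsilon z)\le(1+\varepsilon)\,\mathrm{cost}(X,C;t',z'),$$
*and the same inequality holds with $S$ and $X$ exchanged.*

The case $t=0$ is well studied. It has constant-factor approximations with no extra outliers [23, 31], a fast $(O(1/\varepsilon),1+\varepsilon)$-approximation [18], and an approximation scheme for fixed $k$ [16]. Coresets that preserve $z$ exactly need $\Omega(z)$ points, and $O(z)+\mathrm{poly}(k/\varepsilon)$ points suffice [21]; see [22] for recent bounds. Li and Guo [24] avoid the linear term in $z$ by allowing $(1+\varepsilon)z$ outliers, using dimension-dependent coresets for a sequence of thresholds.

For $t>0$, the methods surveyed in [28] are iterative heuristics. Approximation schemes are known in two special cases. One is Hamming clustering of binary vectors [26, 5, 17], which corresponds to zero error. The other is clustering with missing entries [11, 8], where the erased positions are given and the time is exponential in the number missing per point. We know of no earlier approximation scheme or coreset for the general problem.

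### 1.1 Our results

Let $0<\varepsilon\le1/2$, and write $L=(k/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$. Let $\gamma$ and $\Gamma$ be the smallest and largest nonzero distances between two observed entries of the same coordinate (both $1$ if there are none). Running times count arithmetic operations. In them, $\widetilde O$ hides factors polynomial in $\log(ndk/\varepsilon)$ and $\log\log(4\Gamma/\gamma)$.

**Approximation schemes.**

**Theorem 1.1.** *With probability at least $3/4$, a $(1+\varepsilon,1+\varepsilon)$-approximation using at most $k$ centers can be found in time $\widetilde O(ndk+n/\varepsilon^4+dL^k)$.*

For example, take $z=0$ and let $t$ be the number of missing entries. The theorem gives a near-optimal clustering for *any* pattern of missing entries, at the price of ignoring $\varepsilon t$ observed ones.

**Remark (what cannot be improved).** For binary data and $z=0$, we have $\mathrm{OPT}=0$ exactly when some $k$ binary centers have total Hamming cost at most $t$. Deciding this is NP-hard for $k=2$ [13]. So unless P = NP, no polynomial-time $(\alpha,1)$-approximation exists for any finite $\alpha$, in contrast with point outliers. Also, the time in Theorem 1.1 cannot be polynomial in $k$ unless NP $\subseteq$ BPP, because ordinary $k$-means is APX-hard [4].

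Extra centers remove the second obstacle.

**Theorem 1.2.** *Suppose no entries are missing. With probability at least $3/4$, a $(1+\varepsilon,1+\varepsilon)$-approximation using $O(k\log(1/\varepsilon))$ centers can be found in time $\widetilde O(ndk+n/\varepsilon^4+dL)$.*

**Coresets.**

**Theorem 1.3.** *With probability at least $9/10$, an $\varepsilon$-coreset of $O(k^4\varepsilon^{-2}\log(k/\varepsilon))$ points can be found in time $\widetilde O(ndk)+\mathrm{poly}(k/\varepsilon)$.*

The dependence on $\varepsilon$ is optimal up to the logarithm, already for $t=z=0$ [10].

**Corollary 1.4.** *Suppose no entries are missing and $n$ is known. There is a one-pass algorithm that stores $\mathrm{poly}(k/\varepsilon,\log(nd))$ weighted points and, with probability at least $3/4$, outputs a set that is an $\varepsilon$-coreset for all budgets $t,z$ simultaneously.*

### 1.2 Overview of techniques

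We threshold twice: on each coordinate, and then on the whole point as in [6]. The result is a squared metric. Running $k$-means++ in this metric tells us how much any one point can matter, and we sample points accordingly, following the sensitivity framework of [14].

The main difficulty is to show that one sample works for all centers, with no dependence on $d$. Random projections do not preserve our objective, because they spread a corrupted entry over all coordinates. For ordinary $k$-means one can instead expand the square and apply Cauchy–Schwarz to the inner product [7]. A thresholded distance has no such expansion. However, in each coordinate its cross term obeys the same bound as a product and belongs to a simple family of functions. We apply a maximal inequality within each coordinate and Cauchy–Schwarz across coordinates (Lemma 3).

The second difficulty is that one choice of thresholds controls only one linear combination of the error and the two budgets. This loses a constant factor even if the combination is minimized exactly. We therefore preserve a whole grid of combinations, and recover the three quantities by minimax and rounding (Lemma 2).

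## 2 Warm-up: Seeding with two thresholds

**Notation.** In Sections 2 and 3, $X$ may be weighted, with total weight $W$, and its missing entries have total weight at most $t$. Since weights are at least $1$, a budget below $1$ permits nothing. We therefore replace a zero budget by $1/4$ and assume $t,z>0$.

Set $(a-b)^2=\infty$ if exactly one of $a,b$ is $\bot$, and $(a-b)^2=0$ if both are. For a *scale* $M>0$ and *prices* $p\in(0,1]^3$, define
$$\tau_{M,p}(x,y)=\min\Big\{\frac{p_3}{z},\ \sum_{j=1}^d\min\Big\{\frac{p_1(x_j-y_j)^2}{M},\frac{p_2}{t}\Big\}\Big\}.\tag{1}$$
Write $\tau_{M,p}(x,C)=\min_{c\in C}\tau_{M,p}(x,c)$ and $\tau_{M,p}(X,C)=\sum_xw_x\tau_{M,p}(x,C)$. We omit $p$ when it equals $\mathbf 1=(1,1,1)$.

The *normalized* form of a profile $(e,a,b)$ is $(e/M,a/t,b/z)$. For $C\subset\mathbb R^d$, the quantity $\tau_{M,p}(X,C)$ is exactly the minimum of $p\cdot u$ over the normalized profiles $u$ of all solutions.

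Truncations and $\ell_2$-products preserve the triangle inequality, so $\sqrt{\tau_M}$ is a metric. Also, $\tau_M$ is continuous and nonincreasing in $M$, and $\tau_{M/2}\le2\tau_M$.

We use two known guarantees for $k$-means++, valid for weighted points in any metric space. After $k$ rounds, its expected cost is at most $\kappa=O(\log k)$ times that of any $k$ centers [3]. After $2k$ rounds, the factor is $O(1)$ [30]. The view of T-kmeans++ as $k$-means++ in a truncated metric is from [18].

The pairs of centers and scales that matter are
$$\mathcal Q=\{(C,M):C\subset\mathbb R^d,\ 1\le|C|\le k,\ \tau_M(X,C)\le6\}.$$

**Lemma 1.** *With probability $1-\delta$, we can compute numbers $\sigma_x>0$ with $1\le\sum_x\sigma_x=O(k)$ such that*
$$w_x\tau_M(x,C)\le\sigma_x\qquad\text{for all }x\in X\text{ and }(C,M)\in\mathcal Q.\tag{2}$$
*For unweighted input and constant $\delta$, this takes time $\widetilde O(ndk)$.*

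*Proof.* Consider the scales $M_h=2^ht\gamma^2$ for $h\ge0$, up to the first that is at least $Wd\Gamma^2$. We binary search over them. To test a scale $M$, run $k$-means++ under $\tau_M$ repeatedly and keep the best set $A\subseteq X$. By Markov's inequality, logarithmically many repetitions ensure that, with probability $1-\delta$, every test returns a $2\kappa$-approximation. The scale *passes* if $\tau_M(X,A)\le12\kappa$. Thus at a failing scale, $\tau_M(X,C)>6$ for every $C$.

The largest scale passes, since a single center built from observed entries has cost at most $2$ there. So the search finds a passing scale $M_h$, with centers $A$, such that either $h=0$ or $M_{h-1}$ fails. Let $a(x)$ be the center of $A$ nearest to $x$ under $\tau_{M_h}$, and put $r_x=2\tau_{M_h}(x,a(x))$.

For every $(C,M)\in\mathcal Q$ we have $\tau_M(x,a(x))\le r_x$. If $h>0$, this is because $M>M_{h-1}$. If $h=0$, every coordinate in which $x$ and $a(x)$ differ already contributes its maximum, $1/t$, at scale $M_0$.

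Let $W_a$ be the total weight of the points with $a(x)=a$, and let $R_a$ be the sum of $w_xr_x$ over them. Summing $\tau_M(a,C)\le2r_x+2\tau_M(x,C)$ over these points gives $W_a\tau_M(a,C)\le2R_a+12$. Since also $\tau_M(x,C)\le2r_x+2\tau_M(a(x),C)$, inequality (2) holds with
$$\sigma_x=w_x\Big(2r_x+\frac{4R_{a(x)}+24}{W_{a(x)}}\Big).$$
These numbers sum to at least $24$ and at most $6\sum_aR_a+24k\le144\kappa+24k$. ∎

Next we show how to pass from thresholded costs back to budgets. Put $\eta=\varepsilon/14$, and let $G$ be the set of integer powers of $1+\eta$ in $[\eta,1]$.

**Lemma 2.** *Fix a weighted set $Y$, centers $C\subset\mathbb R^d$, a scale $M$ and a vector $u\in\mathbb R^3_{\ge0}$. Suppose that $\tau_{M,p}(Y,C)\le p\cdot u+\eta$ for all $p\in G^3$. Then we can choose options for all but at most three points of $Y$, with total normalized profile at most*
$$u+(2\|u\|_1+1)\eta\,\mathbf 1.$$
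*Given each point's cheapest option at each $p\in G^3$, this takes time $\mathrm{poly}(|Y|/\eta)$.*

*Proof.* Let $u_p$ be the normalized profile of a cheapest solution at prices $p$. For any probability vector $q\in\mathbb R^3$ there is a $p\in G^3$ with $q\le p\le q+2\eta\mathbf 1$. Hence
$$q\cdot u_p\le p\cdot u_p\le p\cdot u+\eta\le q\cdot u+(2\|u\|_1+1)\eta.$$
By the minimax theorem, some convex combination of the $u_p$ meets the required bound in every coordinate. By Carathéodory's theorem four of the $u_p$ suffice, and we can try all quadruples.

This combination splits each point among at most four options. We round it by the usual Shapley–Folkman argument. Shifting mass between two options of a split point moves the profile along a vector in $\mathbb R^3$. If four points are split, their four vectors are linearly dependent, so we can shift mass without changing the profile until some option disappears. Repeat until at most three points are split, and leave those out. ∎

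## 3 Coresets via thresholded sampling

---
**Algorithm 1** Coreset

**Input:** $X$, numbers $\sigma_x$ satisfying (2), and a sample size $m$.

1. Let $s=\sum_x\sigma_x$. Call $x$ *light* if $\sigma_x<s/m$, and let $Y$ be the set of light points.
2. Draw $m$ points independently, choosing $x$ with probability $\sigma_x/s$.
3. For each draw $x$ that is light, add to $Y'$ a copy of $x$ with weight $w_xs/(m\sigma_x)$.
4. **Return** $S=(X\setminus Y)\cup Y'$.

---

Note that $|S|\le2m$ and that no weight decreases.

**Theorem 3.1.** *Let $s\ge1$. For a sufficiently large constant $c_0$ and any $m\ge c_0s^2k^2\varepsilon^{-2}\log(sk/(\varepsilon\delta))$, Algorithm 1 returns an $\varepsilon$-coreset with probability at least $1-\delta$.*

Together with Lemma 1, this proves Theorem 1.3.

**Rademacher averages.** For bounded $F\subset\mathbb R^m$, let $\mathcal R(F)=\mathbb E\sup_{f\in F}\sum_i\xi_if_i$, where the $\xi_i$ are independent uniform signs. The *pseudo-dimension* of $F$ is the largest number of coordinates on which, for some fixed levels $r_i$, the indicators $[f_i>r_i]$ realize every pattern. We use four standard facts.

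- **(R1)** Applying a $1$-Lipschitz function to each coordinate does not increase $\mathcal R(F)$ [29, Lemma 26.9].
- **(R2)** If $F_1,\dots,F_r\subseteq[0,1]^m$, then $\mathcal R(\bigcup_lF_l)\le\max_l\mathcal R(F_l)+\sqrt{2m\ln r}$. Indeed, by bounded differences each supremum is sub-Gaussian about its mean, with variance proxy $m$.
- **(R3)** If $F$ has pseudo-dimension $O(1)$ and $|f_i|\le e_i$ for all $f\in F$, then $\mathbb E\sup_{f\in F}(\sum_i\xi_if_i)^2=O(\sum_ie_i^2)$ [27, Sections 3–4].
- **(R4)** Suppose a class of $[0,1]$-valued functions has Rademacher average at most $R$ on every $m$ points. Then with probability $1-\delta$, all its means over $m$ independent samples are within $O(R/m+\sqrt{\log(2/\delta)/m})$ of their expectations [29, Chapter 26].

For our main lemma, fix $\theta>0$ and write
$$\rho_M(a,b)=\min\{(a-b)^2/M,\theta\},\qquad D_M(x,y)=\sum_j\rho_M(x_j,y_j).$$

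**Lemma 3.** *For any $x_1,\dots,x_m\in(\mathbb R\cup\{\bot\})^d$ and any $b_1,\dots,b_m>0$, the set*
$$F=\Big\{\big(\min\{1,D_M(x_i,c)/b_i\}\big)_{i\le m}:c\in\mathbb R^d,\ M>0\Big\}$$
*satisfies $\mathcal R(F)=O(\sqrt{m\log(2m)})$, with an absolute constant.*

We derive the theorem first and then prove the lemma.

### 3.1 From the lemma to coresets

*Proof of Theorem 3.1.* **Step 1: thresholded costs are preserved.** Fix $p\in G^3$. For $(C,M)\in\mathcal Q$, let $g(x)=w_x\tau_{M,p}(x,C)/\sigma_x$ if $x$ is light, and $g(x)=0$ otherwise. By (2), $g$ takes values in $[0,1]$. Its expectation under one draw is $\tau_{M,p}(Y,C)/s$, and its sample mean is $\tau_{M,p}(Y',C)/s$.

Given points $x_1,\dots,x_m$, take the set $F$ of Lemma 3 with $\theta=p_2/t$ and $b_i=\sigma_{x_i}/w_{x_i}$. The vector $(g(x_i))_i$ is obtained by taking the coordinatewise minimum of $k$ vectors of $F$, at scale $M/p_1$, and then capping each coordinate. The cap is $p_3/(zb_i)$ if $x_i$ is light and $0$ otherwise.

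By (R1) and the identity $2\min\{f,f'\}=f+f'-|f-f'|$, the Rademacher average of a minimum of two classes is at most the sum of their averages. Capping is $1$-Lipschitz. So the functions $g$ have Rademacher average $O(k\sqrt{m\log(2m)})$.

Apply (R4) with a union bound over $G^3$, which has $\mathrm{poly}(1/\varepsilon)$ elements. With probability $1-\delta$,
$$|\tau_{M,p}(Y',C)-\tau_{M,p}(Y,C)|\le\eta\qquad\text{for all }p\in G^3,\ (C,M)\in\mathcal Q.\tag{3}$$
Assume (3) from now on. Our choice of $m$ also gives $s/m\le\eta$.

**Step 2: the relevant pairs lie in $\mathcal Q$.** Take a solution on either $X$ or $S$, with centers $C$, error $e$, and budget usage at most $(2t,2z)$. Fix any $M>e$. The normalized profile has $\ell_1$-norm at most $5$. If the solution is on $X$, then $(C,M)\in\mathcal Q$ immediately.

Suppose it is on $S$, and that $\tau_M(X,C)>6$. As $M'\to\infty$, only missing entries contribute to $\tau_{M'}(X,C)$, so its limit is at most $1$. By continuity, $\tau_{M'}(X,C)=6$ for some $M'>M$. Then (3) gives
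$$5\ge\tau_M(S,C)\ge\tau_{M'}(S,C)\ge6-\eta,$$
a contradiction. So $(C,M)\in\mathcal Q$ in both cases.

**Step 3: transferring the solution.** Say the solution is on $X$. The other case is identical, with $Y$ and $Y'$ exchanged. Keep the options of the points in $X\setminus Y$. Let $u$ be the normalized profile on $Y$, so that $\|u\|_1\le5$.

By (3), $\tau_{M,p}(Y',C)\le p\cdot u+\eta$ for all $p\in G^3$. Lemma 2 gives options for all but three points of $Y'$, with profile at most $u+11\eta\mathbf 1$. Give the remaining points their cheapest options at prices $\mathbf 1$. By (2), every point of $Y$ or $Y'$ has weighted $\tau_M$-cost at most $s/m\le\eta$. The total is therefore at most $u+14\eta\mathbf 1=u+\varepsilon\mathbf 1$.

Thus the unnormalized profile grows by at most $(\varepsilon M,\varepsilon t,\varepsilon z)$. Letting $M$ decrease to $e$ gives the inequality of Definition 2. ∎

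### 3.2 Removing the dimension

*Proof of Lemma 3.* We first group the parameters $(c,M)$ by a nearby sample point. Call $i$ *active* if $D_M(x_i,c)<b_i$. Parameters with no active index all give the all-ones vector, and form a group with Rademacher average zero.

Otherwise, let $l$ be an active index with smallest $b_l$, and put
$$I=\{i:b_i\ge b_l,\ D_M(x_i,x_l)\le4b_i\}.$$
Every active $i$ lies in $I$, because $D_M(x_i,x_l)\le2b_i+2b_l\le4b_i$. Group the parameters by the pair $(l,I)$. For fixed $l$, the set $I$ contains $l$ and grows with $M$, so there are at most $m^2$ such groups. By (R2), it suffices to prove a bound of $O(\sqrt m)$ for each.

Fix a group, write $y=x_l$, and let $\mathcal M$ be the set of scales occurring in the group. Coordinates outside $I$ are constantly $1$. So by (R1) it suffices to bound
$$\mathbb E\sup_{(c,M)}\sum_{i\in I}\xi_i\frac{D_M(x_i,c)}{b_i},\tag{4}$$
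where the supremum is over the group.

Put $e_{ij}=\sup_{M\in\mathcal M}\rho_M(x_{ij},y_j)$. All the functions $\rho_M(x_{ij},y_j)$ are nonincreasing in $M$, so the supremum commutes with the sum over $j$. Hence
$$\sum_je_{ij}\le4b_i\qquad(i\in I).\tag{5}$$

For each coordinate $j$, define the normalized cross term
$$\psi_j(a)=\frac{\rho_M(a,c_j)-\rho_M(a,y_j)-\rho_M(y_j,c_j)}{\sqrt{\rho_M(y_j,c_j)}}.$$
If $c_j=y_j$, the numerator vanishes and we set $\psi_j=0$. The function $\psi_j$ depends on $(c_j,M)$ and has two properties.

First, $\sqrt{\rho_M}$ is a metric. So $\sqrt{\rho_M(a,c_j)}$ lies between the absolute difference and the sum of $\sqrt{\rho_M(a,y_j)}$ and $\sqrt{\rho_M(y_j,c_j)}$. Squaring gives
$$|\psi_j(x_{ij})|\le2\sqrt{\rho_M(x_{ij},y_j)}\le2\sqrt{e_{ij}}.\tag{6}$$

Second, on $\mathbb R$ the function $\psi_j$ is piecewise quadratic with at most five pieces. The class of all such functions, with an arbitrary value at $\bot$, has pseudo-dimension $O(1)$. To see this, fix $r$ arguments and levels. There are at most $(r+1)^4$ ways to divide the arguments into five intervals, $O(r^3)$ patterns on each interval, and at most $r+1$ patterns at $\bot$. The total is $r^{O(1)}$, which is less than $2^r$ for large $r$.

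By the definition of $\psi_j$,
$$D_M(x_i,c)=D_M(x_i,y)+D_M(y,c)+\sum_j\sqrt{\rho_M(y_j,c_j)}\;\psi_j(x_{ij}).$$
We bound the contributions of the three terms to (4) separately.

*First term.* The vectors $(D_M(x_i,y)/b_i)_{i\in I}$ lie in $[0,4]^I$ and are totally ordered coordinatewise. They therefore have pseudo-dimension at most $1$, and contribute $O(\sqrt m)$ by (R3).

*Second term.* Since $D_M(y,c)<b_l\le b_i$, this contributes at most $b_l\,\mathbb E|\sum_{i\in I}\xi_i/b_i|\le\sqrt m$.

*Third term.* Let
$$Z_j=\sup_{c_j\in\mathbb R,\ M\in\mathcal M}\Big|\sum_{i\in I}\xi_i\frac{\psi_j(x_{ij})}{b_i}\Big|.$$
By (R3) and (6), $\mathbb EZ_j^2=O(\sum_{i\in I}e_{ij}/b_i^2)$. Summing over $j$ and using (5), we get $\mathbb E\sum_jZ_j^2=O(\sum_{i\in I}1/b_i)$. By Cauchy–Schwarz, the third term contributes at most
$$\mathbb E\sup_{(c,M)}\sqrt{D_M(y,c)}\,\Big(\sum_jZ_j^2\Big)^{1/2}=O\Big(\sqrt{\textstyle\sum_{i\in I}b_l/b_i}\Big)=O(\sqrt m).\qquad∎$$

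### 3.3 All budgets in one pass

*Proof of Corollary 1.4.* Put $H=4nd$. Call two weighted sets *$\varepsilon'$-equivalent* if every solution on either one, with at most $k$ centers and both usages at most $H$, has a counterpart on the other with the same centers and at most $1+\varepsilon'$ times the profile.

Add up the numbers $\sigma_x$ of Lemma 1 over all budget pairs from $\{1/4,1,2,4,\dots,2^{\lfloor\log_2H\rfloor}\}$. Their total is $O(k\log^2H)$. By Theorem 3.1 and a union bound, one sample of size $\mathrm{poly}(k/\varepsilon',\log(H/\delta))$ is an $\varepsilon'$-coreset for all these pairs, with probability $1-\delta$. Any nonzero usage lies between some $2^h$ and $2^{h+1}$ with $h\ge0$. So the sample is $\varepsilon'$-equivalent to its input.

Equivalence is preserved under disjoint unions, since we can transfer each part separately. Under composition the factors multiply, as long as usages stay at most $H$. Now apply merge-and-reduce [19] on a tree of depth $O(\log n)$, with sufficiently small $\varepsilon'=\Theta(\varepsilon/\log(2n))$ and $\delta=\Theta(1/n)$. Solutions with usages at most $2nd$ then transfer in both directions with total factor $1+\varepsilon/2$. This implies Definition 2 for all $t,z$. ∎

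## 4 Approximation schemes

Here $X$ is the unweighted input. We assume $\varepsilon$ is below a small constant and prove the guarantees with $1+O(\varepsilon)$. Rescaling $\varepsilon$ then gives the theorems. We need a routine form of the knapsack dynamic program.

**Lemma 4.** *We are given $g$ lists of profiles, whose last two coordinates lie in $\{0\}\cup[1,\infty)$, and budgets $T,Z=O(nd)$. Suppose some choice of one profile per list has sum at most $(e,T,Z)$. Then, without knowing $e$, we can find a choice with sum at most $(e,(1+\varepsilon)T,(1+\varepsilon)Z)$. For $g\le\mathrm{poly}(ndk/\varepsilon)$, the time is $\widetilde O(\text{total list length}+g/\varepsilon^4)$.*

*Proof.* Place the lists at the leaves of a balanced binary tree with $\ell=O(\log(2g))$ levels. At each internal node, form all sums of one profile from each child. At every node, delete profiles exceeding the relaxed budgets. Then bucket the last two coordinates by powers of $1+\varepsilon/(2\ell)$, treating zero separately, and keep one profile of least error in each pair of buckets.

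By induction, each node retains a profile whose error is at most that of the assumed choice on its subtree. The other two coordinates lose a factor $1+\varepsilon/(2\ell)$ per level, hence at most $1+\varepsilon$ overall. Return the profile of least error at the root. Each node keeps $\widetilde O(\varepsilon^{-2})$ profiles, which gives the time bound. ∎

We use the lemma in two subroutines.

- **Evaluate** finds a solution on a set $P$ for $k$ given centers. There is one list per point. For each center and each number of erasures, it is best to erase the largest residuals, so $O(kd)$ options suffice. The time is $\widetilde O(|P|(kd+\varepsilon^{-4}))$.
- **OneCenter** finds a center and a solution on $P$ with no dropped points. There is one list per coordinate. It ranges over the subsets of entries to erase, including all missing ones, and puts the center at the weighted mean of the rest (or at $0$ if none remain). The time is $\widetilde O(d(2^{O(|P|)}+\varepsilon^{-4}))$.

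### 4.1 Algorithm choosing *k* centers

As in the scheme of [15] for ordinary $k$-means, we generate candidate centers from small subsets of a coreset.

**Lemma 5.** *Given an $\varepsilon$-coreset $S$ with $N=\mathrm{poly}(k/\varepsilon)$ points, we can compute a list $\mathcal L$ of at most $L$ centers in time $\widetilde O(dL)$, such that some $C^\circ\subseteq\mathcal L$ with $|C^\circ|\le k$ satisfies*
$$\mathrm{cost}\big(S,C^\circ;(1+\varepsilon)^6t,(1+\varepsilon)z\big)\le(1+\varepsilon)^4\,\mathrm{OPT}.$$

---
**Algorithm 2** $k$-means with corrupted entries

1. Compute an $\varepsilon$-coreset $S$ and the list $\mathcal L$.
2. For each set of at most $k$ centers from $\mathcal L$, run Evaluate on $S$ with budgets $((1+\varepsilon)^6t,(1+\varepsilon)z)$. Let $C$ be the set that gives the least error.
3. **Return** $C$ and the result of Evaluate on $X$ with budgets $((1+\varepsilon)^8t,(1+\varepsilon)^3z)$.

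---

*Proof of Theorem 1.1.* By Lemmas 4 and 5, step 2 finds a solution on $S$ with profile at most
$$\big((1+\varepsilon)^4\mathrm{OPT},\ (1+\varepsilon)^7t,\ (1+\varepsilon)^2z\big).$$
Its usage is at most $(2t,2z)$. So by Definition 2, the centers $C$ admit a solution on $X$ with error at most $(1+\varepsilon)^5\mathrm{OPT}$, within the budgets of step 3. That step loses one more factor $1+\varepsilon$ in each budget. The three steps take total time $\widetilde O(ndk+n/\varepsilon^4+dL^k)$. ∎

*Proof of Lemma 5.* Let $m_1=O(\varepsilon^{-2}\log(1/\varepsilon))$ be the coreset size given by Theorem 3.1 for one center, $s=O(1)$ and $\delta=1/2$. Enumerate the following:

- a multiset of at most $m_1$ points of $S$;
- for each of its points, a power of $1+\varepsilon$ in $[1,N]$ by which to multiply its weight;
- a positive multiple $\hat t\le2t$ of $\varepsilon t/k$.

For each choice, run OneCenter with entry budget $(1+\varepsilon)\hat t$. Let $\mathcal L$ consist of the resulting centers and the origin. The number of choices is $(k/\varepsilon)^{O(m_1)}$, as required.

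The optimal centers admit a solution on $S$ with profile at most $(1+\varepsilon)(\mathrm{OPT},t,z)$. Consider one of its nonempty clusters $P$, with error $e_P$. Round its erased weight up to a positive multiple $\hat t_P$ of $\varepsilon t/k$. Then $\sum_P\hat t_P\le(1+2\varepsilon)t$, and the missing entries of $P$ have weight at most $\hat t_P$.

Apply Lemma 1 and Theorem 3.1 to $P$, with one center, entry budget $\hat t_P$ and no dropped points. Before sampling, add $1/N$ to every $\sigma_x$, which keeps $s=O(1)$. This shows that $P$ has an $\varepsilon$-coreset $P'$ of at most $m_1$ points, whose weight multipliers lie in $[1,N]$. Round these multipliers down to powers of $1+\varepsilon$ to get $P''$. The pair $(P'',\hat t_P)$ is one of our choices.

The original center of $P$ has error at most $(1+\varepsilon)e_P$ within budget $(1+\varepsilon)\hat t_P$ on $P'$, and hence on $P''$. So the center $c_P$ returned by OneCenter admits solutions with the following bounds.

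| Set | Error | Erased weight | Reason |
|---|---|---|---|
| $P''$ | $(1+\varepsilon)e_P$ | $(1+\varepsilon)^2\hat t_P$ | Lemma 4 |
| $P'$ | $(1+\varepsilon)^2e_P$ | $(1+\varepsilon)^3\hat t_P$ | restoring the weights |
| $P$ | $(1+\varepsilon)^3e_P$ | $(1+\varepsilon)^4\hat t_P$ | Definition 2 |

Let $C^\circ$ consist of the centers $c_P$, or of the origin if every cluster is empty. Drop the same points as before. Summing the last row over the clusters proves the lemma. ∎

### 4.2 Bi-criteria approximation

We replace the search over $k$-tuples by greedy selection. For ordinary $k$-means, the trade-off with $O(k\log(1/\varepsilon))$ centers is due to [25], and a greedy proof is in [20]. Here we use a potential that tracks all prices at once.

*Proof of Theorem 1.2.* Let $k'=O(k\log(1/\varepsilon))$ bound the number of centers chosen below. Compute an $\varepsilon$-coreset $S$ for $k'$ centers, and take $\mathcal L$ and $C^\circ$ from Lemma 5. Put $M^\circ=(1+\varepsilon)^4\mathrm{OPT}$ and $u=(1+\varepsilon)^6\mathbf 1$. For a scale $M$, define
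$$\Psi(C)=\sum_{p\in G^3}\max\{0,\ \tau_{M,p}(S,C)-p\cdot u\}.$$
Start with $2k$ centers from $k$-means++ on $S$ under $\tau_M$, taking the best of logarithmically many runs. Then, for $O(k\log(1/\varepsilon))$ steps, add the center of $\mathcal L$ that decreases $\Psi$ the most. Say that $M$ *succeeds* if the final set has $\Psi\le\eta$.

*Every $M\ge M^\circ$ succeeds.* At such a scale $\Psi(C^\circ)=0$, and in particular $\tau_M(S,C^\circ)=O(1)$. So the starting set has $\tau_M$-cost $O(1)$ and potential $O(|G|^3)=\mathrm{poly}(1/\varepsilon)$. The repetitions make this hold at all such scales that we test, with probability at least $9/10$.

Now fix the current set $C$ and prices $p$. The decreases in $\tau_{M,p}(S,C)$ obtained by adding single centers of $C^\circ$ sum to at least the decrease obtained by adding all of them. The latter is at least the $p$-th term of $\Psi(C)$. The sum stays at least this term if each decrease is capped at it. Summing over $p$ gives
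$$\sum_{c\in C^\circ}\big(\Psi(C)-\Psi(C\cup\{c\})\big)\ge\Psi(C).$$
So each step multiplies $\Psi$ by at most $1-1/k$, and the scale succeeds.

*A successful scale gives a solution.* If $\Psi(C)\le\eta$, then Lemma 2 applies to $S$ and $u$. Add the at most three leftover points as centers. No entries are missing, so these points then have profile zero. We obtain a solution on $S$ with profile at most $(1+O(\varepsilon))(M,t,z)$. Definition 2 and Evaluate give a solution on $X$ with a bound of the same form.

*Finding the scale.* Binary search over $M_h=(1+\varepsilon)^h\gamma^2/10$ for $h\ge0$, up to the first value exceeding $2nd\Gamma^2\ge M^\circ$. We find a successful $M_h$ such that either $M_{h-1}$ fails or $h=0$.

In the first case $M_h\le(1+\varepsilon)M^\circ$, as required. In the second case the error on $X$ is less than $\gamma^2/2$, so no cluster retains two different values in any coordinate. Moving the centers to the retained values makes the error zero.

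The work on $S$ takes time $\widetilde O(dL)$, and the work on $X$ takes time $\widetilde O(ndk+n/\varepsilon^4)$. ∎

## 5 Conclusion

With $1+\varepsilon$ slack in the budgets, $k$-means with corrupted points and entries has coresets whose size depends only on $k$ and $\varepsilon$. It also has a near-linear time approximation scheme for fixed $k$ and $\varepsilon$. The results are theoretical, and we have not optimized the factor $k^4$. We leave open the version in which every point has its own budget of erased entries.

## References

[1] M. Ackermann, J. Blömer, C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Trans. Algorithms*, 2010. (Related approximation schemes for a single dissimilarity measure, without budgets.)

[2] F. Alqallaf, S. Van Aelst, V. Yohai, R. Zamar. Propagation of outliers in multivariate data. *Ann. Statist.*, 2009.

[3] D. Arthur, S. Vassilvitskii. k-means++: the advantages of careful seeding. SODA 2007.

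[4] P. Awasthi, M. Charikar, R. Krishnaswamy, A. Sinop. The hardness of approximation of Euclidean k-means. SoCG 2015.

[5] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. Woodruff. A PTAS for ℓp-low rank approximation. SODA 2019.

[6] A. Bhaskara, S. Vadgama, H. Xu. Greedy sampling for approximate clustering in the presence of outliers. NeurIPS 2019.

[7] G. Biau, L. Devroye, G. Lugosi. On the performance of clustering in Hilbert spaces. *IEEE Trans. Inform. Theory*, 2008.

[8] V. Braverman, S. Jiang, R. Krauthgamer, X. Wu. Coresets for clustering with missing values. NeurIPS 2021.

[9] M. Charikar, S. Khuller, D. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. SODA 2001.

[10] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. STOC 2022.

[11] E. Eiben, F. Fomin, P. Golovach, W. Lochet, F. Panolan, K. Simonov. EPTAS for k-means clustering of affine subspaces. SODA 2021.

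[12] A. Farcomeni. Snipping for robust k-means clustering under component-wise contamination. *Stat. Comput.*, 2014.

[13] U. Feige. NP-hardness of hypercube 2-segmentation. arXiv:1411.0821.

[14] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC 2011.

[15] D. Feldman, M. Monemizadeh, C. Sohler. A PTAS for k-means clustering based on weak coresets. SoCG 2007.

[16] Q. Feng, Z. Zhang, Z. Huang, J. Xu, J. Wang. Improved algorithms for clustering with outliers. ISAAC 2019.

[17] F. Fomin, P. Golovach, D. Lokshtanov, F. Panolan, S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. *ACM Trans. Algorithms*, 2020.

[18] C. Grunau, V. Rozhoň. Adapting k-means algorithms for outliers. ICML 2022.

[19] S. Har-Peled, S. Mazumdar. On coresets for k-means and k-median clustering. STOC 2004.

[20] D. Hsu, M. Telgarsky. Greedy bi-criteria approximations for k-medians and k-means. Preprint, 2016.

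[21] L. Huang, S. Jiang, J. Lou, X. Wu. Near-optimal coresets for robust clustering. ICLR 2023.

[22] P. Huang, Y. Li, X. Wu. Near-tight robust coresets for clustering in Euclidean spaces. arXiv:2611.34063.

[23] R. Krishnaswamy, S. Li, S. Sandeep. Constant approximation for k-median and k-means with outliers via iterative rounding. STOC 2018.

[24] S. Li, X. Guo. Distributed k-clustering for data with heavy noise. NeurIPS 2018.

[25] K. Makarychev, Y. Makarychev, M. Sviridenko, J. Ward. A bi-criteria approximation algorithm for k-means. APPROX 2016.

[26] R. Ostrovsky, Y. Rabani. Polynomial-time approximation schemes for geometric min-sum median clustering. *J. ACM*, 2002.

[27] D. Pollard. *Empirical Processes: Theory and Applications*. IMS, 1990.

[28] J. Raymaekers, P. Rousseeuw. Challenges of cellwise outliers. arXiv:2302.02156.

[29] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

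[30] D. Wei. A constant-factor bi-criteria approximation guarantee for k-means++. NeurIPS 2016.

[31] A combinatorial (9+ε)-approximation for k-means with outliers. arXiv:2612.26117.
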